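# When local max-pooling forces a convolutional neural network to learn the hidden features of a hierarchical model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a hierarchical max-pooling model the class of an image depends on feature maps which are never observed. We ask whether a convolutional network that predicts well must contain these maps. We study ReLU networks with the filter and pooling geometry of the model, $\ell_1$-bounded weights and any fixed number of channels at the pooling layers. Our results concern patterns at which a feature has nonzero gradient and of which three disjoint copies can compete in one pooling window and affect the class probability.

If the network has $L_2$ error $\varepsilon$, then on these patterns, outside a set of prescribed small measure, the feature is within $O(\varepsilon^{1/2})$ of one of boundedly many increasing functions of single channels. The gradient directions agree within $O(\varepsilon^{1/4})$. Both exponents are sharp. For non-overlapping convolutions and model functions with nonvanishing partial derivatives, this covers almost every patch at every local pooling layer, already for $2\times2$ windows. For a smooth model and an image density bounded from below, least squares estimates recover the features in this sense at a polynomial rate. The conclusion can fail with subsampling, without the weight bound, and with overlapping patches in $2\times2$ windows.

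## 1 Introduction

### 1.1 Hidden features in convolutional networks

The usual explanation for the success of convolutional networks is that their channels become detectors for parts of objects, although training uses only labels of whole images. Zeiler and Fergus (2014) and Bau et al. (2017) give empirical evidence for this.

The hierarchical max-pooling model of Kohler, Krzyżak and Walter (2020) turns the decomposition into parts into an assumption on the a posteriori probability. Walter (2021) formulated it with feature maps and added local max-pooling, so that parts may move relative to each other. Both papers bound the misclassification risk. Neither says whether the trained network finds the parts.

These bounds also do not distinguish max-pooling from subsampling. Walter (2021, Lemma 5) rewrites each network with max-pooling as a somewhat larger network with subsampling, and obtains the same rate for both. We show that the two architectures differ in what their hidden layers must contain.

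### 1.2 Main results in this article

We call a pattern *contested* if three disjoint copies of it can jointly attain the maximum in a pooling window that influences the a posteriori probability (Definition 2).

Theorem 1 states that on most contested patterns with nonzero feature gradient, every accurate network with bounded weights represents the hidden feature by a single channel, up to an increasing transformation. The channel and the transformation are taken from a list of bounded length and may depend on the pattern. The network may have many more channels than the model has features, and its convolutions may mix channels freely. The error is of the order of the square root of the prediction error. This exponent does not depend on the level, the image size or the number of channels.

Theorem 2 derives a rate for least squares estimates. Theorem 3 gives a global representation of features with monotone influence, without any condition on the weights, when patches do not overlap and a window has more positions than the network has channels. Theorem 4 shows that the exponents in Theorem 1 are sharp and that its hypotheses cannot simply be dropped.

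The proof rests on a masking effect. Among three random patterns with nearly the same feature value, with probability bounded from below, one is dominated by the other two in every channel. Raising the feature in this pattern changes the true maximum. The network can notice this only if some channel is also nearly tied, and so some channel has to follow the level sets of the feature.

Walter's original geometry combines stride one with windows so small that all competing patches overlap. No pattern is contested there, and Theorem 4 d) shows that recovery can indeed fail. Our positive results concern his recursion with stride two, or with stride one and larger windows.

### 1.3 Discussion of related results

Rates in hierarchical max-pooling models are due to Kohler, Krzyżak and Walter (2020), Kohler and Langer (2020) and Walter (2021). Horowitz and Mammen (2007) study nonparametric regression models with additive structure and unknown link functions, using estimates of the same form as the model.

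Identification of network parameters from the exact input-output map was studied by Fefferman (1994), Phuong and Lampert (2020) and Rolnick and Kording (2020). Yamins and Nayebi (2026) use the kinks of ReLU units to align the coordinate axes of two networks. Chen et al. (2026) use the switching points of max-pooling to extract parameters by queries. In our setting the features are unknown smooth functions, the fit is approximate, and the network may have redundant channels and arbitrarily wide inner layers. A kink of the network then need not come from a pooling layer, and our proof does not match kinks.

Brutzkus and Globerson (2021) and Ren et al. (2026) analyze particular training procedures on data built from finitely many patterns or symbols. Theorem 1 holds for every accurate network in its class, however it was trained. Non-overlapping convolutions are also used by Wang and Wu (2023) and Ren et al. (2026). We know of no earlier bound on the error of single hidden channels in a nonparametric max-pooling model.

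Two combinatorial ideas are borrowed. On a large set, a fixed number of linear orders cannot put each member of each triple on top. This follows from Erdős and Szekeres (1935); see also Spencer (1971). Further, a max-pooled vector with $K$ entries is determined by at most $K$ inputs. This is the critical set of Qi et al. (2017), and it underlies Theorem 3.

### 1.4 Notation

We write $\sigma(t)=\max\{t,0\}$, and $\vee$ for the componentwise maximum. Lebesgue measure in any dimension is denoted by $\lambda$. The $L_2(\lambda)$ norm on a unit cube is $\|\cdot\|_2$, and $\|\cdot\|$ is the Euclidean norm. A bound on the *slope* of a function refers to all of its difference quotients.

For a Lipschitz function $h$ on an interval whose right derivative $h'$ has bounded total variation, set
$$|h|_*=\sup|h'|+\operatorname{TV}(h').$$
For a function on a cube, $|h|_*$ is the supremum of this quantity over all axis-parallel segments in the cube.

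### 1.5 Outline

Section 2 introduces the model and Section 3 the networks. The results are stated in Section 4 and summarized in Section 5. The supplement contains the proofs.

## 2 Hierarchical max-pooling models and their features

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent and identically distributed, with $\mathbf X\in[0,1]^{d_1\times d_2}$ and $Y\in\{0,1\}$. Let $\eta(x)=\mathbf P\{Y=1\mid \mathbf X=x\}$. Positions are counted from $(0,0)$.

**Definition 1.** Fix a level $l\ge2$, offsets $a_k\in\mathbb N$, strides $t_k\in\mathbb N$, window sizes $n_k\in\mathbb N$ and feature numbers $b_k\in\mathbb N$ with $b_0=b_l=1$. For $1\le k\le l$ and $s\le b_k$, let $g_{k,s}:\mathbb R^4\to\mathbb R$ be twice continuously differentiable and map $[0,1]^4$ into $[0,1]$. Let $r_1,\dots,r_4\in\{1,\dots,b_{k-1}\}$ depend on $(k,s)$. Starting from $z_{0,1}(p)=x_p$, set
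$$
\begin{aligned}
y_{k,s}(p)&=g_{k,s}\big(z_{k-1,r_1}(t_kp),\ z_{k-1,r_2}(t_kp+(a_k,0)),\\
&\qquad\qquad z_{k-1,r_3}(t_kp+(0,a_k)),\ z_{k-1,r_4}(t_kp+(a_k,a_k))\big),\\
z_{k,s}(i)&=\max\big\{y_{k,s}(p):p\in n_ki+\{0,\dots,n_k-1\}^2\big\}\qquad(k<l).
\end{aligned}
$$
Each map is defined wherever its right-hand side is, and we assume that $y_{l,1}$ is defined somewhere. The index set of the maximum is the **window** $i$ of level $k$. We say that $\eta$ satisfies the **hierarchical max-pooling model** if $\eta(x)=\max_p y_{l,1}(p)$.

**Remark 1.** The recursion of Walter (2021) is the case $t_k=1$, $a_k=2^{k-1}/(n_1\cdots n_{k-1})$ and $n_1\cdots n_k\le2^k$. We call the choice $t_k=2$, $a_k=1$ for all $k$ the **disjoint geometry**. In it, different positions of one level read disjoint parts of the image.

Fix a level $k<l$ and a feature $s$. The **patch** at position $p$ is the smallest square containing all pixels that enter the recursion for $y_{k,s}(p)$. Let $E$ be the set of shifts $e$ for which the patches at $p$ and $p+e$ intersect. The union of the patches at $p+e$, $e\in E$, is the **surrounding** of $p$. Let $D$ be its number of pixels. A **pattern** $Q\in[0,1]^D$ is a possible content of a surrounding.

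We write $f(Q)$ for the value of $y_{k,s}(p)$ when the surrounding of $p$ shows $Q$. This function is the hidden feature we want to recover. In the disjoint geometry $E=\{0\}$, so a pattern is the content of one patch.

**Definition 2.** A pattern $Q\in(0,1)^D$ is **contested** if there are an image $x^*$, a window $i$ of level $k$ and positions $p_0,p_1,p_2$ with the following properties.

(i) The three surroundings are pairwise disjoint, $x^*$ shows $Q$ on each of them, and all positions $p_\nu+e$ with $e\in E$ lie in the window $i$.

(ii) Within this window, $y_{k,s}$ is maximal at $p_0,p_1,p_2$ and nowhere else.

(iii) Let $G(t,x)$ be the output of the model when the entry $z_{k,s}(i)$ is overwritten by $t$. In a neighborhood of $(f(Q),x^*)$, the function $G$ does not depend on the pixels of the patch at $p_0$, and $\partial G/\partial t$ exists, is continuous and is nonzero.

We denote by $U$ the set of contested patterns at which $\nabla f$ exists and is nonzero.

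**Definition 3.** The feature $(k,s)$ has **monotone influence** if there are $s_k=s,s_{k+1},\dots,s_l=1$ such that, for each $k'>k$, one argument of $g_{k',s_{k'}}$ reads the feature $s_{k'-1}$, and the partial derivative in this argument has no zero in $[0,1]^4$. The signs of these derivatives are arbitrary.

**Remark 2.** Contested patterns also occur with stride one. Take $17\times17$ images, $l=2$, $a_k=t_k=1$, $b_1=1$ and $n_1=8$, and let both functions $g_{k,1}$ be the arithmetic mean. Patterns then have $4\times4$ pixels. Every pattern in $(0,1)^{16}$ whose central patch has a larger mean than its eight other patches is contested. To see this, put copies at the positions $(1,1)$, $(1,6)$ and $(6,1)$ of an image that is zero elsewhere.

## 3 Convolutional neural networks

### 3.1 Blocks and pooling layers

Our networks have $l$ convolutional blocks, each with $L\ge2$ ReLU layers and no padding. The first layer of block $k$ has filter size $a_k+1$ and stride $t_k$. The other layers have filter size one and stride one. The last layer of the block has $K_k$ channels, where $K_l=1$, and the inner layers have $w$ channels. Every layer may use all channels of the preceding layer.

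Block $k<l$ is followed by channelwise max-pooling over the windows of Definition 1. The output is the maximum over all positions after block $l$.

Let $\mathcal F_w(\mathbf K,L,R)$ be the class of these networks in which, for every neuron, the absolute values of the weights and the bias sum to at most $R$. Here $\mathbf K=(K_1,\dots,K_{l-1})$. Let $\mathcal F(\mathbf K,L,R)$ be the union over all $w$.

The outputs of block $k$ at the positions $p+e$, $e\in E$, are functions of the pattern at $p$. We call them the **channels** and denote them by $u_1,\dots,u_K$, where $K=K_k|E|$. In the disjoint geometry they are the $K_k$ channels at $p$ itself.

### 3.2 Least squares estimates

We define
$$\eta_n=\operatorname*{arg\,min}_{h\in\mathcal F_w(\mathbf K,L,R)}\frac1n\sum_{i=1}^n|Y_i-h(\mathbf X_i)|^2.\tag{1}$$
Any measurable choice among the minimizers is allowed.

## 4 Main results

**Theorem 1.** *Let $\eta$ satisfy the model of Definition 1. Fix a feature $(k,s)$ with $k<l$, parameters $\mathbf K,L,R$, and $\gamma\in(0,1)$.*

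**a)** *There is a constant $c$ with the following property. Let $\varepsilon>0$, and let $\hat\eta\in\mathcal F(\mathbf K,L,R)$ satisfy $\|\hat\eta-\eta\|_2\le\varepsilon$. Then there are $N\le c$ channels $u_{j_1},\dots,u_{j_N}$, not necessarily distinct, increasing functions $\varphi_1,\dots,\varphi_N$ with slopes in $[1/c,c]$, and a set $Z$ with $\lambda(Z)\le\gamma$, such that each $Q\in U\setminus Z$ has an index $\nu\le N$ with*
$$
\big|f(Q)-\varphi_\nu(u_{j_\nu}(Q))\big|\le c\,\varepsilon^{1/2}
\quad\text{and}\quad
\min_{1/c\le t\le c}\big\|\nabla u_{j_\nu}(Q)-t\,\nabla f(Q)\big\|\le c\,\varepsilon^{1/4}.\tag{2}
$$

**b)** *In the disjoint geometry, if $n_k\ge2$ and the feature has monotone influence, then $U$ contains every $Q\in(0,1)^D$ with $\nabla f(Q)\neq0$. If in addition no first-order partial derivative of the functions $g_{k',s'}$, $k'\le k$, has a zero in $[0,1]^4$, then $\lambda(U)=1$.*

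**Remark 3.** If $\hat\eta=\eta$, then at almost every $Q\in U$ the gradient of one channel is a positive multiple of $\nabla f(Q)$. The channel must be allowed to depend on $Q$. A network can use two channels $f-\chi_1$ and $f-\chi_2$ with $\min\{\chi_1,\chi_2\}=0$, shifted to be nonnegative, and take their maximum after pooling.

**Remark 4.** The constant $c$ depends on the model, the image size, $\mathbf K$, $L$, $R$ and $\gamma$, but not on the inner width $w$. The proof gives a doubly exponential dependence on $K$. The theorem therefore concerns small errors for a fixed number of pooled channels.

**Theorem 2.** *Let $\eta$ satisfy the model with five times continuously differentiable functions $g_{k,s}$, and let $\mathbf X$ have a density bounded from below by a positive constant. Choose $K_k\ge b_k$ for all $k$, a sufficiently large constant $R$, and any $w\ge\sqrt n$. Fix a feature $(k,s)$ with $k<l$, and $\gamma\in(0,1)$.*

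*Then there is a constant $c$, independent of $n$ and $w$, such that with probability at least $1-\gamma$ the channels of the estimate (1) satisfy the conclusion of Theorem 1 a), with the bounds in (2) replaced by*
$$c\,n^{-1/8}\qquad\text{and}\qquad c\,n^{-1/16}.$$

We do not claim that these rates in $n$ are optimal. When a window has more positions than there are channels, one formula describes the feature, and the network needs no regularity.

**Theorem 3.** *Consider the disjoint geometry, and let $K=K_k<n_k^2$. Allow arbitrary measurable maps, with the same inputs and numbers of outputs, in place of the convolutional blocks. Let $\gamma\in(0,1)$, $\varepsilon>0$ and $\|\hat\eta-\eta\|_2\le\varepsilon$. The constant $c$ below depends only on the model, $K$ and $\gamma$.*

**a)** *If the feature has monotone influence and $\nabla f\ne0$ almost everywhere, there are nondecreasing functions $\varphi_1,\dots,\varphi_K$ such that*
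$$\Big|f-\max_{j\le K}\varphi_j(u_j)\Big|\le c\,\varepsilon^{2/(K+2)}$$
*outside a set of measure at most $\gamma$.*

**b)** *Let $K=b_k$, and let all features $f_1,\dots,f_K$ of level $k$ satisfy the assumptions of a). Suppose that for each $s$ there is a pattern at which $f_s$ takes its maximum and all other features take their minima. Then there are a permutation $\pi$ and nondecreasing functions $\varphi_s$ such that*
$$\max_{s\le K}\big|f_s-\varphi_s(u_{\pi(s)})\big|\le c\,\varepsilon^{2/(K+2)}$$
*outside a set of measure at most $\gamma$.*

The last theorem shows the limits of these results.

**Theorem 4.** *Let $l=2$, $b_1=1$, $n_1=2$ and $a_1=a_2=1$. Let $g_{1,1}$ and $g_{2,1}$ be the arithmetic mean, and let $f$ be the feature of level one. In a)–c) take the disjoint geometry and $8\times8$ images, so that $\lambda(U)=1$.*

**a)** *The exponents in (2) are sharp. For each integer $q\ge2$ there is $\hat\eta\in\mathcal F(4,2,6)$ with $\|\hat\eta-\eta\|_2\le cq^{-4}$, where $c$ is an absolute constant, and with the following two properties.*

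- *For any $N$ channels and measurable functions $\varphi_\nu$, we have $\min_\nu|f-\varphi_\nu(u_{j_\nu})|>q^{-2}/(32N)$ on a set of measure at least $1/2$.*
- *Almost everywhere, $\|\nabla u_j-t\nabla f\|\ge1/(2q)$ for all $j$ and all $t\in\mathbb R$.*

**b)** *Replace the local max-pooling by subsampling, and enlarge the first filter so that it covers a window. Then some ReLU network with two subsampled channels computes $\eta$ exactly, while almost everywhere neither channel has a gradient parallel to that of the feature, before or after pooling.*

**c)** *Drop the weight bound, and let $K_1=4=n_1^2$ and $L=4$. For each $N$ there are $\tau>0$ and networks with arbitrarily small $L_2$ error such that, for any $N$ channels and nondecreasing functions $\varphi_\nu$, we have $\min_\nu|f-\varphi_\nu(u_{j_\nu})|>\tau$ on a set of measure at least $1/2$.*

**d)** *Let $t_1=t_2=1$, which is Walter's geometry. Then some ReLU network with max-pooling and $K_1=5$ computes $\eta$ exactly, while on a nonempty open set of patches no channel gradient is a nonzero multiple of $\nabla f$.*

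**Remark 5.** The reason for b) is general. Subsampling and average pooling commute with linear mixing of the channels, and the next layer can undo an invertible mixing. Max-pooling does not commute with general linear mixing. Theorem 1 shows that nonlinear blocks with bounded weights cannot make up for this on contested patterns.

## 5 Summary

When a pattern can compete with disjoint copies of itself, local max-pooling forces an accurate network with bounded weights to carry the hidden feature locally in single channels. The feature error is of the order of the square root of the prediction error, and this order cannot be improved. Networks with subsampling are under no such constraint, although they can represent the same a posteriori probabilities. For small windows of overlapping patches the constraint can disappear for max-pooling as well.

---

# Supplementary material

Sections A–D prove the four theorems. They use three lemmas, which are proved in Section E.

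## A Proof of Theorem 1

### Part a)

No constant in this proof depends on $\varepsilon$ or on the particular network. By Lemma 1 there is $A\ge1$ such that $|f|_*\le A$, $|u_j|_*\le A$, and $\hat\eta$ is an $A$-Lipschitz function of its pooled maps of level $k$ in the maximum norm.

*In the first step we localize.* Let $Q^*$ be contested, with $x^*$ and $p_0,p_1,p_2$ as in Definition 2. Write an image as $x=(Q_0,Q_1,Q_2,x')$, where $Q_\nu$ is the pattern at $p_\nu$ and $x'$ collects the other pixels. For a function $h$ of a pattern, put $h^\vee(x)=\max_\nu h(Q_\nu)$.

By (ii), (iii) and the mean value theorem, there are an open cube $O\subset(0,1)^D$ containing $Q^*$, a set $O'$ with $\lambda(O')>0$, and $\kappa>0$ with the following property. If $x,\tilde x\in O^3\times O'$ differ only in the patch at $p_0$, then
$$|\eta(\tilde x)-\eta(x)|\ge\kappa\,|f^\vee(\tilde x)-f^\vee(x)|.\tag{3}$$

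Such a change affects block $k$ of the network only at the positions $p_0+e$, $e\in E$. By (i) and weight sharing, each pooled value of the window is a maximum of some of the $u_j^\vee$ and of unaffected terms. Other windows are unaffected. Hence
$$|\hat\eta(\tilde x)-\hat\eta(x)|\le A\max_{j\le K}|u_j^\vee(\tilde x)-u_j^\vee(x)|.\tag{4}$$

The contested patterns form an open set, and finitely many of the cubes $O$ cover it up to measure $\gamma/2$. Since $\gamma$ is arbitrary, it suffices to prove the assertion for one cube, with $U$ replaced by $\{Q\in O:\nabla f(Q)\ne0\}$.

*In the second step we discard patterns near which the derivatives vary too much.* Choose $\alpha\in(0,1]$ such that, outside a set of measure $\gamma/8$, each $Q\in U$ has a partial derivative of $f$ of modulus at least $2\alpha$. Set
$$\theta=\min\{\alpha,\ \kappa\alpha/(12A)\}.$$

Let $\rho\in(0,1]$. Discard the patterns within distance $\rho$ of the boundary of $O$. Also discard $Q$ if, on an axis-parallel segment of half-length $\rho$ centered at $Q$, the derivative of one of $f,u_1,\dots,u_K$ along the segment oscillates by more than $\theta$.

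On any axis-parallel line, each of these functions $h$ satisfies
$$\int\operatorname{TV}(h';[t-\rho,t+\rho])\,dt\le2\rho A.$$
By Markov's inequality, the discarded measure is at most $2D\rho+2D(K+1)A\rho/\theta$. We fix $\rho$ so that this is at most $\gamma/8$. Finally, discard the null set on which one of the functions is not differentiable.

For each remaining $Q$, let $v$ be the first signed coordinate vector with $\partial_vf(Q)\ge2\alpha$, and let $J=\{j:\partial_vu_j(Q)\ge2\theta\}$. The direction $v$ changes a pixel of the central patch, because $f$ depends on no other pixel. The pairs $(v,J)$ divide the remaining patterns into at most $2D2^K$ classes.

Fix one class $\Omega$ and put $\gamma_1=\gamma/(8D2^K)$. For $Q\in\Omega$, along the segment $Q+tv$ with $|t|\le\rho$,
$$
f\text{ has slope}\ge\alpha,\qquad
u_j\text{ has slope}\ge\theta\ \ (j\in J),\qquad
u_j\text{ has slope}\le3\theta\ \ (j\notin J).\tag{5}
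$$

*In the third step we show that most patterns nearly share the value of some channel in $J$ with a fixed proportion of the patterns that have nearly the same feature value.* Let $\delta=c_1\sqrt\varepsilon$, where $c_1$ is chosen below. We may assume $\delta\le\rho$. Otherwise $\varepsilon$ is bounded from below, and (2) holds for large $c$ because all values and gradients are bounded.

Let $\pi_K$ be the constant of Lemma 2, and set $\omega=\alpha\gamma_1/6$ and $\beta=\pi_K\omega/(4K)$. For $Q\in\Omega$ and $j\in J$ define
$$C_j(Q)=\big\{Q'\in\Omega:\ |f(Q')-f(Q)|\le\alpha\delta/2,\ \ |u_j(Q')-u_j(Q)|\le A\delta\big\}.$$
Let $B$ be the set of $Q\in\Omega$ with $\lambda(C_j(Q))<\beta\delta$ for all $j\in J$. In particular, $B=\Omega$ if $J$ is empty. We claim that
$$\lambda(B)\le\gamma_1.\tag{6}$$

Suppose that (6) fails. Divide $[0,1]$ into at most $3/(\alpha\delta)$ intervals of length at most $\alpha\delta/2$. Let $B_a$ be the part of $B$ on which $f$ lies in the $a$-th interval. Call $B_a$ heavy if $\lambda(B_a)\ge\omega\delta$. The sets that are not heavy have total measure at most $\gamma_1/2$, so the heavy sets have total measure at least $\gamma_1/2$.

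For a heavy set, Lemma 2 shows that the triples $(Q_0,Q_1,Q_2)\in B_a^3$ with
$$u_j(Q_0)\le u_j(Q_1)\vee u_j(Q_2)\qquad\text{for all }j\le K\tag{7}$$
have measure at least $\pi_K\lambda(B_a)^3$. Remove the triples for which $Q_1$ or $Q_2$ lies in $C_j(Q_0)$ for some $j\in J$. By the definition of $B$, their measure is at most
$$2K\beta\delta\,\lambda(B_a)^2\le\tfrac12\pi_K\lambda(B_a)^3.$$
Let $T$ be the set of remaining triples, taken over all heavy sets. Then
$$\lambda(T)\ge\tfrac12\pi_K\sum_{B_a\text{ heavy}}\lambda(B_a)^3\ge\tfrac14\pi_K\gamma_1\omega^2\delta^2.\tag{8}$$

For $x\in T\times O'$, let $\tilde x$ arise by replacing $Q_0$ with $Q_0+\delta v$. We have $f^\vee(x)\le f(Q_0)+\alpha\delta/2$ and $f^\vee(\tilde x)\ge f(Q_0)+\alpha\delta$. Thus (3) gives
$$|\eta(\tilde x)-\eta(x)|\ge\kappa\alpha\delta/2.$$

For $j\in J$, neither $Q_1$ nor $Q_2$ lies in $C_j(Q_0)$, although both satisfy its condition on $f$. So the right-hand side of (7) exceeds the left-hand side by more than $A\delta$, and $u_j^\vee(\tilde x)=u_j^\vee(x)$. For $j\notin J$, (5) and (7) give $0\le u_j^\vee(\tilde x)-u_j^\vee(x)\le3\theta\delta$. Thus (4) gives
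$$|\hat\eta(\tilde x)-\hat\eta(x)|\le3A\theta\delta\le\kappa\alpha\delta/4.$$

It follows that $|(\eta-\hat\eta)(x)|+|(\eta-\hat\eta)(\tilde x)|\ge\kappa\alpha\delta/4$. We square this and integrate over $T\times O'$. Since $x\mapsto\tilde x$ is a translation,
$$(\kappa\alpha\delta/4)^2\,\lambda(T)\,\lambda(O')\le4\varepsilon^2.$$
Together with (8) this yields $\delta^4\le c_2\varepsilon^2$, where $c_2$ does not depend on $c_1$. Choosing $c_1^4>c_2$ gives a contradiction and proves (6).

*In the fourth step we construct the increasing functions.* Call a pattern $S$ admissible if its segment $\{S+tv:|t|\le\rho/2\}$ meets $\Omega$. Then (5) holds on this segment. For $j\in J$ define $\psi_{S,j}$ by
$$\psi_{S,j}\big(f(S+tv)\big)=u_j(S+tv)\qquad(|t|\le\rho/2),$$
and extend it to $\mathbb R$ with slope one. Its slope lies in $[\theta/A,A/\alpha]$. On the original interval its derivative is a quotient of two functions that are bounded by $A$ and have variation at most $A$, and the denominator is at least $\alpha$. Hence $|\psi_{S,j}|_*\le c_3$.

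Let $Q\in\Omega\setminus B$, and take $j\in J$ with $\lambda(C_j(Q))\ge\beta\delta$. If the segment of $S$ meets $C_j(Q)$, then $S$ is admissible and
$$|u_j(Q)-\psi_{S,j}(f(Q))|\le A\delta+\frac A\alpha\cdot\frac{\alpha\delta}2\le2A\delta.\tag{9}$$

Such a segment meets $C_j(Q)$ in a set of length at most $\delta$. Indeed, $f$ has slope at least $\alpha$ on the segment and varies by at most $\alpha\delta$ on $C_j(Q)$. By Fubini's theorem, the integral of this length over all $S$ equals $\rho\,\lambda(C_j(Q))$. Therefore the set of $S$ satisfying (9) has measure at least $\beta\rho$.

Draw $N_0$ independent uniform patterns $S$, and keep the pairs $(j,\psi_{S,j})$ with $S$ admissible and $j\in J$. The expected measure of those $Q\in\Omega\setminus B$ for which no retained pair satisfies (9) is at most $(1-\beta\rho)^{N_0}$. For a constant $N_0$, some outcome therefore makes this measure at most $\gamma_1$.

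Doing this for all classes gives a bounded number $N$ of pairs $(j_\nu,\psi_\nu)$. The measure discarded so far is at most $3\gamma/4$. With $\varphi_\nu=\psi_\nu^{-1}$, inequality (9) implies
$$|f(Q)-\varphi_\nu(u_{j_\nu}(Q))|\le2A^2\delta/\theta,$$
which is the first bound in (2).

*In the fifth step we pass to gradients.* Let $h_\nu=u_{j_\nu}-\psi_\nu\circ f$. Lemma 1 a) gives $|h_\nu|_*\le c_4$. Apply Lemma 1 c) on all axis-parallel lines. The set of patterns for which some $\nu$ and $i$ satisfy $|h_\nu|\le2A\delta$ and $|\partial_ih_\nu|>\tau$ has measure at most
$$ND\Big(\frac{2c_4}\tau+1\Big)\frac{8A\delta}\tau.$$
This is at most $\gamma/4$ if $\tau=c_5\sqrt\delta$ with $c_5$ large.

Each $\psi_\nu$ is differentiable outside a countable set, and each level set of $f$ meets $\{\nabla f\ne0\}$ in a null set. Hence almost everywhere on $U$,
$$\nabla h_\nu=\nabla u_{j_\nu}-\psi_\nu'(f)\,\nabla f,\qquad \psi_\nu'(f)\in[\theta/A,A/\alpha].$$
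For the index $\nu$ that satisfies (9), this proves the second bound in (2).

### Part b)

Let $Q\in(0,1)^D$ with $\nabla f(Q)\ne0$. Then $f(Q)$ is an interior point of the range of $f$. In the window provided by Lemma 3, put $Q$ at three positions and a minimizer of $f$ at the others. Choose the remaining pixels as in Lemma 3 a). Conditions (i)–(iii) then hold.

For the last assertion, consider a point at which all feature maps are differentiable. Almost every point has this property. There, the gradient of a maximum equals the gradient of a maximizing term. The four arguments of each $g_{k',s'}$ depend on disjoint sets of pixels, so their gradients cannot cancel. Induction on the level shows that $\nabla f\ne0$. $\square$

## B Proof of Theorem 2

We first bound the approximation error. After multiplication by a smooth cutoff that equals one on $[-2,2]^4$, each $g=g_{k,s}$ has five square integrable derivatives. By the Cauchy–Schwarz inequality, its Fourier transform $\hat g$ satisfies $\int(1+\|\xi\|^2)|\hat g(\xi)|\,d\xi<\infty$.

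For such functions, the uniform approximation theorem of Klusowski and Barron (2018) gives, for every $M$, a function
$$z\mapsto\alpha_0+\langle\alpha,z\rangle+\sum_{i=1}^M\beta_i\,\sigma(\langle v_i,z\rangle-\tau_i)$$
that is within $c/\sqrt M$ of $g$ on $[-2,2]^4$. The quantities $|\alpha_0|$, $\|\alpha\|_1$, $\sum_i|\beta_i|$, $\|v_i\|_1$ and $|\tau_i|$ are bounded independently of $M$.

The linear term needs two further ReLU units. If $R$ and $w$ are large, block $k$ can therefore compute these approximations for all $s\le b_k$, with $M$ proportional to $w$. Additional layers copy nonnegative values, and additional channels are set to zero.

The last ReLU of a block does not increase the error, since the true features are nonnegative. The functions $g_{k,s}$ are Lipschitz on $[-2,2]^4$, and max-pooling is nonexpansive in the maximum norm. Induction on the level yields a network within $c/\sqrt w$ of $\eta$, uniformly in $x$. For small $w$ the same bound holds after enlarging $c$.

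For the estimation error we use the layerwise argument of Bartlett and Mendelson (2002). With independent random signs $\xi_i$, let
$$\mathcal R(\mathcal H)=\mathbf E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\xi_ih(\mathbf X_i)\Big|.$$
By the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), composition with $1$-Lipschitz functions vanishing at zero increases $\mathcal R$ by at most a factor of two.

The class of pixel values has $\mathcal R\le d_1d_2/\sqrt n$. If $\mathcal H$ is the class of all neuron outputs in one layer, the next convolutional layer has complexity at most $2R(\mathcal R(\mathcal H)+n^{-1/2})$. Since $a\vee b=a+\sigma(b-a)$, a pooling layer multiplies the complexity by at most a constant. Hence $\mathcal R(\mathcal F(\mathbf K,L,R))\le c/\sqrt n$.

The networks are uniformly bounded. Symmetrization and contraction for the squared loss now give
$$\mathbf E\int|\eta_n-\eta|^2\,d\mathbf P_{\mathbf X}\le\frac c{\sqrt n}+\frac cw\le\frac{2c}{\sqrt n}.$$
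By the lower bound on the density and Markov's inequality, $\|\eta_n-\eta\|_2\le c'n^{-1/4}$ with probability at least $1-\gamma$. Apply Theorem 1 a). $\square$

## C Proof of Theorem 3

**a)** Put $m=n_k^2$. The level sets of $f$ are null. So there is a compact interval $I$ in the interior of its range with $\lambda\{f\notin I\}\le\gamma/4$. We replace $f$ by its truncation to $I$. Truncation commutes with maxima.

Let $W=(Q_0,\dots,Q_{m-1})$ be the content of the window from Lemma 3, and let $\Delta(W)=\|(\eta-\hat\eta)(W,\cdot)\|_2$. Then $\int\Delta^2\,d\lambda\le\varepsilon^2$. If two contents $W,W'$ have the same pooled channel values, then $\hat\eta(W,\cdot)=\hat\eta(W',\cdot)$, and Lemma 3 b) gives
$$\kappa\,\big|\max_\nu f(Q_\nu)-\max_\nu f(Q'_\nu)\big|\le\Delta(W)+\Delta(W').\tag{10}$$

Let $\delta=c_1\varepsilon^{2/(K+2)}$. We may assume $\delta\le1$. Put $\beta=\gamma\delta/(8K)$ and $S_a=\{f<(a+1)\delta\}$ for integers $a$. Let $a_0$ be the smallest index with $\lambda(S_a)\ge\gamma/4$, and let $a_1=\lfloor1/\delta\rfloor$. For $a_0\le a\le a_1$ define
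$$\theta_{j,a}=\max\big\{\theta:\lambda(S_a\cap\{u_j\ge\theta\})\ge\beta\big\}.$$
These thresholds are nondecreasing in $a$, and $\lambda(S_a\cap\{u_j>\theta_{j,a}\})\le\beta$. Set
$$\varphi_j(t)=\delta\cdot\min\{a:t\le\theta_{j,a}\},\qquad F=\max_j\varphi_j(u_j),$$
where an empty minimum is $a_1+1$. For $a_0\le a\le a_1$ we have $F\le a\delta$ if and only if $u_j\le\theta_{j,a}$ for all $j$.

It follows that $\lambda(S_a\cap\{F>a\delta\})\le K\beta$. Hence $F\le f$ outside a set of measure at most $\gamma/4+(a_1+1)K\beta\le\gamma/2$. It also follows that $S_a'=S_a\cap\{F\le a\delta\}$ has measure at least $\gamma/8$.

It remains to bound the disjoint sets $B_a=\{F=a\delta,\ f\ge(a+2)\delta\}$ for $a_0\le a\le a_1$. Since $K<m$, we can choose
$$Q_0\in B_a,\qquad Q_j\in S_a\cap\{u_j\ge\theta_{j,a}\}\quad(1\le j\le K),\qquad Q_0',Q_{K+1},\dots,Q_{m-1}\in S_a'.$$
Let $W'$ arise from $W$ by replacing $Q_0$ with $Q_0'$. In channel $j$, the pattern $Q_j$ dominates both $Q_0$ and $Q_0'$. So (10) applies, and its left-hand side is at least $\kappa\delta$.

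Squaring and integrating over all these choices and all $a$ gives
$$\kappa^2\delta^2\beta^K(\gamma/8)^{m-K}\sum_a\lambda(B_a)\le4\varepsilon^2.$$
For large $c_1$ the sum is at most $\gamma/4$. Thus $0\le f-F\le2\delta$ outside a set of measure at most $\gamma$, including the set affected by the truncation.

**b)** Let $[m_s,M_s]$ be the range of $f_s$. Choose $\tau>0$ such that $4\tau<M_s-m_s$ for all $s$ and the set
$$V=\{m_s+2\tau<f_s<M_s-2\tau\text{ for all }s\}$$
has measure at least $1-\gamma/2$. By the assumption and continuity, the sets
$$V_s=\{f_s>M_s-\tau,\ \ f_r<m_r+\tau\text{ for all }r\ne s\}$$
have positive measure.

Apply a) to all features, with a total exceptional measure smaller than $\gamma/2$ and than each $\lambda(V_s)$. On the remaining set $\Omega$ we have $|f_s-\max_j\varphi_{s,j}(u_j)|\le\zeta$ for all $s$, where $\zeta=c\,\varepsilon^{2/(K+2)}$. We may assume $\zeta<\tau/2$, since otherwise the assertion holds with a larger constant.

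Pick $Q_s\in V_s\cap\Omega$, and let $\pi(s)$ be a channel that attains the maximum for $f_s$ at $Q_s$. By monotonicity of $\varphi_{s,\pi(s)}$,
$$Q\in\Omega,\quad f_s(Q)<M_s-2\tau\quad\Longrightarrow\quad u_{\pi(s)}(Q)<u_{\pi(s)}(Q_s).\tag{11}$$
For $r\neq s$, apply (11) to $Q=Q_r$, and again with $r$ and $s$ exchanged. This shows $\pi(r)\ne\pi(s)$, so $\pi$ is a permutation.

For $Q\in V\cap\Omega$ and $r\ne s$, (11) gives
$$\varphi_{s,\pi(r)}(u_{\pi(r)}(Q))\le\varphi_{s,\pi(r)}(u_{\pi(r)}(Q_r))\le f_s(Q_r)+\zeta<f_s(Q)-\zeta.$$
Hence the maximum for $f_s$ at $Q$ is attained by the channel $\pi(s)$. $\square$

## D Proof of Theorem 4

Here $f(P)=(P_1+\dots+P_4)/4$ for a patch $P$. If $P$ is uniform, then $f(P)$ has a density bounded by $4$, also conditionally on $P_1$. We write $z$ for the maximum of $f$ over the four patches of a window.

**a)** Let $\delta=q^{-2}$ and
$$\zeta(t)=q\,\sigma(t)+2q\sum_{i=1}^{q-1}(-1)^i\sigma(t-i/q).$$
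On $[0,1]$ this function moves between $0$ and $1$ with slopes $\pm q$, so $\zeta(P_1)$ is uniform. For real $a$ put
$$u_a(P)=1+f(P)+a\delta\,\zeta(P_1).$$
We use the four channels with $a\in\{-2,-1,1,2\}$.

Let $h(a)$ be the maximum of $u_a$ over a window. The function $h$ is convex and $\delta$-Lipschitz, and $h(0)=1+z$. Therefore both extrapolations $h_\pm=2h(\pm1)-h(\pm2)$ lie in $[h(0)-4\delta,h(0)]$. In particular, they are nonnegative. The second block computes
$$\tilde z=\sigma(h_+-h_-)+\sigma(h_-)-1=(h_+\vee h_-)-1$$
for each window, averages the four values and applies $\sigma$. Each block has two layers, and the absolute weights of each neuron sum to at most $6$.

Only patches with $f\ge z-2\delta$ can attain $h(a)$ for $|a|\le2$. If there are at most two such patches, $h$ has at most one kink in $[-2,2]$. It is then affine on $[0,2]$ or on $[-2,0]$, and $\tilde z=z$. Three such patches occur with probability $O(\delta^2)$, and the error is always at most $4\delta$. Thus $\|\hat\eta-\eta\|_2\le c\delta^2$.

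The pair $(u_a,\zeta(P_1))$ has a density bounded by $4$, and $u_a$ lies in an interval of length $2$. Given $u_a$, the inequality $|f-\varphi(u_a)|\le\tau$ confines $\zeta(P_1)$ to an interval of length at most $2\tau/\delta$. So it holds on a set of measure at most $16\tau/\delta$. Taking $\tau=\delta/(32N)$ proves the first property.

The first two coordinates of $\nabla u_a-t\nabla f$ differ by $|a|/q$ almost everywhere. This proves the second property.

**b)** The enlarged first block can compute $z$ exactly, using $a\vee b=a+\sigma(b-a)$. Let $x_0$ be a fixed pixel of the window. Use the channels $z+x_0$ and $x_0$, and keep one position per window. The second block subtracts the two channels and averages over the windows, which gives $\eta$.

The gradients of $z$ and of the feature at any position have exactly four nonzero entries, all equal. Neither channel has a gradient of this form.

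**c)** Let $M\in\mathbb N$. For $j\in\{0,1,2,3\}$, let $\pi_j:[0,1)\to[0,1)$ flip those of the first $4M$ binary digits whose index is congruent to $j$ modulo $4$. Each $\pi_j$ is an involution. Consider the channels $u_j=\pi_j\circ f$, with pooled values $\hat z_j$.

Each $\pi_j(\hat z_j)$ is the feature value of some patch, so it is at most $z$. The largest feature value first differs from each smaller one at some digit. There are at most three such digits, so some residue $j$ avoids all their indices. In this channel the patch with the largest feature value wins. Hence $z=\max_j\pi_j(\hat z_j)$ almost surely.

Make each $\pi_j$ continuous by linear interpolation on small intervals around the multiples of $2^{-4M}$. The channels and the decoder are then ReLU blocks with four layers. Their $L_2$ error tends to zero as the intervals shrink.

Put $\tau=2^{-4M-2}$. For nondecreasing $\varphi$, let $S=\{t:|t-\varphi(\pi_j(t))|\le\tau\}$. The map $\pi_j$ preserves the order of any two points of $S$ at distance greater than $2\tau$.

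Consider the dyadic intervals of length $2^{-4M}$ that meet $S$ and have a given last digit. Any two of them are at distance greater than $2\tau$, so they cannot first differ at a flipped digit. They are therefore determined by their $3M$ unflipped digits. It follows that $\lambda(S)\le2^{1-M}$.

Thus $N$ functions cover patches of measure at most $8N2^{-M}$, apart from those affected by the interpolation. Choose $M$ large and the interpolation intervals short.

**d)** Let $P^*=(1/5,2/5,3/5,4/5)$ and $\Delta(P)=\max_i|P_i-P_i^*|$. With stride one, the four patches of a window share its central pixel, each in a different coordinate. So at most one of them has $\Delta<1/10$. Use the channels
$$u_0=\sigma\big(f-40\,\sigma(\tfrac1{20}-\Delta)\big),\qquad u_i=\sigma\big(P_i-20\,\sigma(\Delta-\tfrac1{20})\big)\quad(1\le i\le4),$$
with pooled values $\hat z_0,\dots,\hat z_4$.

The last four channels vanish when $\Delta\ge1/10$, so their pooled values come from a single patch. Hence both $\hat z_0$ and $(\hat z_1+\dots+\hat z_4)/4$ are at most $z$. The first equals $z$ if a maximizing patch has $\Delta\ge1/20$, and the second equals $z$ otherwise. The second block can therefore recover $z$, and the network computes $\eta$ exactly.

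On $\{\Delta<1/40\}$ the channels are $0,P_1,\dots,P_4$. None has a gradient that is a nonzero multiple of $\nabla f$. Channels at other positions miss a pixel of the patch, so the same holds for them. $\square$

## E Auxiliary results

**Lemma 1.**

**a)** *We have $|\sigma\circ h|_*\le6|h|_*$. If $h$ takes values in $[0,1]$, then $|\psi\circ h|_*\le6|\psi|_*|h|_*$.*

**b)** *There is a constant $A$, depending only on the model, $L$ and $R$, such that $|f|_*\le A$ and the following holds for every network in $\mathcal F(\mathbf K,L,R)$. Its channels satisfy $|u_j|\le A$ and $|u_j|_*\le A$, and its output is an $A$-Lipschitz function of its pooled maps of level $k$ in the maximum norm.*

**c)** *If $h:[0,1]\to\mathbb R$ satisfies $|h|_*\le V$, then for all $\delta,\tau>0$,*
$$\lambda\{|h|\le\delta,\ |h'|>\tau\}\le\Big(\frac{2V}\tau+1\Big)\frac{4\delta}\tau.$$

**Proof.** **a)** It suffices to work on one segment. The Jordan decomposition of $h'$ gives $h=h_1-h_2$, where $h_1,h_2$ are convex and their Lipschitz constants sum to at most $|h|_*$. Then $\sigma\circ h=(h_1\vee h_2)-h_2$ is again a difference of convex functions. A convex function with Lipschitz constant $C$ has $|\cdot|_*\le3C$, which proves the first bound. The second follows from it and the representation
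$$\psi(t)=\psi(0)+\psi'(0)\,t+\int_{(0,1]}\sigma(t-a)\,d\psi'(a)\qquad(0\le t\le1).$$

**b)** By a), a convolutional layer multiplies the largest seminorm of its inputs by at most $6R$. A pooling layer multiplies it by at most a constant, since $a\vee b=a+\sigma(b-a)$. In the maximum norm, convolutional layers are $R$-Lipschitz with bias at most $R$, and pooling layers are nonexpansive. This proves the assertions about the network.

For the model, the right derivative of $g(h_1,\dots,h_4)$ along a segment is $\sum_i\partial_ig(h_1,\dots,h_4)\,h_i'$. Each summand is a product of a bounded Lipschitz function and a bounded function of bounded variation. Induction on the level bounds $|f|_*$.

**c)** Using the variation function of $h'$, split $[0,1]$ into at most $2V/\tau+1$ intervals on each of which $h'$ oscillates by at most $\tau/2$. If such an interval contains a point with $|h'|>\tau$, then $h'$ has constant sign and modulus at least $\tau/2$ on it. Its intersection with $\{|h|\le\delta\}$ then has length at most $4\delta/\tau$. $\square$

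**Lemma 2.** *If $V_0,V_1,V_2$ are independent and identically distributed in $\mathbb R^K$, then*
$$\mathbf P\{V_0\le V_1\vee V_2\text{ componentwise}\}\ge\pi_K:=\big(2^{2^K}+1\big)^{-3}.$$

**Proof.** By Erdős and Szekeres (1935), every real sequence of length $q^2+1$ has a weakly monotone subsequence of length $q+1$. Apply this successively to the $K$ coordinates of $M=2^{2^K}+1$ independent copies. We obtain a subsequence of length three that is monotone in every coordinate. Its middle term is dominated by the maximum of the other two. There are fewer than $M^3$ ordered triples of distinct indices, and all have the same law. The union bound gives the assertion. $\square$

**Lemma 3.** *In the disjoint geometry, let $(k,s)$ have monotone influence. Then there is a window of level $k$, with content $(Q_0,\dots,Q_{m-1})$ and remaining pixels $x'$, such that*
$$\eta(x)=G\big(\max_\nu f(Q_\nu),\,x'\big),$$
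*where $G$ is the function of Definition 2 (iii). Moreover:*

**a)** *For each $t$ in the interior of the range of $f$ there is $x'$ such that $\partial G/\partial t$ exists, is continuous and is nonzero near $(t,x')$.*

**b)** *For each compact interval $I$ in this interior there is $\kappa>0$ such that*
$$\|G(t',\cdot)-G(t,\cdot)\|_2\ge\kappa\,\lambda([t,t']\cap I)\qquad(0\le t\le t'\le1).$$

**Proof.** Starting from the output, follow the arguments specified in Definition 3 down to level $k$, choosing one position in each window. At level $l$ we regard all positions as one window. In the disjoint geometry the recursion is a tree, and the output reads each window through only one feature. This gives the representation.

The function $G(\cdot,x')$ is a composition of maxima with constants and of strictly monotone maps whose directions are fixed. Hence it is monotone on $[0,1]$, in a direction that does not depend on $x'$.

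For a), we choose $x'$ level by level. The range of each feature is a compact interval, and pooling does not change it. Suppose that the value passed upward is interior to its range. Fill the three other input windows of the next function $g_{k',s_{k'}}$ arbitrarily. By strict monotonicity, its value is again interior to its range. Fill all competing patches of level $k'$ with a minimizer of this feature. The value on our path is then the strict maximum of its window.

These strict inequalities persist near $(t,x')$. There, $\partial G/\partial t$ is a product of continuous nonzero partial derivatives. This proves a).

For b), let $\bar G(t)=\int G(t,x')\,dx'$. By a), monotonicity and compactness, the slope of $\bar G$ on $I$ has modulus at least some $\kappa>0$. Since $\bar G$ is monotone on $[0,1]$,
$$\|G(t',\cdot)-G(t,\cdot)\|_2\ge|\bar G(t')-\bar G(t)|\ge\kappa\,\lambda([t,t']\cap I).\qquad\square$$
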